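\documentclass[twoside,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}{Definition}[section]
\def\1{\mathbf{1}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Reg{\mathrm{Reg}}

\begin{document}

\title{Distribution-free second order bounds\\ with Bernstein Online Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second order bounds, such as those of Bernstein Online Aggregation (BOA), control the regret against an expert through the sum $V$ of the squared excess losses. They also contain a range or a variance that involves the other experts. We ask whether the observable term $V$ suffices by itself in the iid setting. It does not for BOA. We introduce a randomized variant, Bernstein Online Selection (BOS), whose regret after $n$ rounds against each of $M$ experts is at most $C\sqrt{V(\log M+\log\log n+x)}$ with probability $1-e^{-x}$. There is no remainder term and no assumption on the distribution of the losses, not even integrability. The bound holds in fact for a smaller norm of the excess losses, the one that governs their sum under random signs. When $M\ge\log n$, this norm is, up to an absolute constant, the smallest symmetric norm that any procedure can achieve.
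\end{abstract}

\section{Introduction and main results}

Let $(X_t,Y_t)$, $1\le t\le n$, be iid observations revealed one at a time. Let $f_1,\ldots,f_M$ be fixed learners, called experts, with $n,M\ge2$. Given any real valued loss function $\ell$, we write $L_{j,t}=\ell(Y_t,f_j(X_t))$. The vectors $L_t=(L_{j,t})_{j\le M}$ are thus iid, with an arbitrary distribution on $\R^M$. Before round $t$, a procedure chooses a probability vector $\pi_{t-1}$ from the past observations and, possibly, some independent randomization. Its excess losses, its regret and its second order term against the expert $j$ are
$$
r_{j,t}=\sum_{i=1}^M\pi_{i,t-1}L_{i,t}-L_{j,t},\qquad \Reg_{j,t}=\sum_{s=1}^tr_{j,s},\qquad V_{j,t}=\sum_{s=1}^tr_{j,s}^2 .
$$
We set $r_j^t=(r_{j,1},\ldots,r_{j,t})$. A procedure is \emph{selecting} if each $\pi_{t-1}$ is the Dirac mass at some index $I_t$.

A guiding idea of Wintenberger \cite{W14} is that the accuracy of a procedure should be measured by the observable quantity $V_{j,n}$. Theorem 3.3 of that paper announces, for the fully adaptive BOA procedure and up to iterated logarithms,
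\begin{equation}\label{eq:claim}
\Reg_{j,n}\le C\Big(\sqrt{V_{j,n}\log M}+\max_{t\le n}|r_{j,t}|\,\log M\Big).
\end{equation}
This bound is unusual in that it depends on the vector $r_j^n$ alone. However erratic the other experts are, they matter only through their number. We will see in Section \ref{sec:weights} that BOA does not satisfy \eqref{eq:claim}, even for iid losses in $\{0,1\}$. This leads to our question. \emph{In the iid setting, with nothing assumed about the distribution, can the regret against each expert be bounded by the excess losses against that expert alone? If so, what is the best such bound?}

A norm on $\R^n$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. It is then nondecreasing in their absolute values.

\begin{dfn}\label{def}
A symmetric norm $\mathcal N$ on $\R^n$ is achievable at level $x>0$ if some procedure satisfies, for every distribution of $L_1$ and with probability at least $1-e^{-x}$,
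$$
\Reg_{j,n}\le \mathcal N(r_j^n)\qquad\mbox{for all }1\le j\le M.
$$
\end{dfn}

For a multiple of the Euclidean norm, this asks for a bound on $\Reg_{j,n}/\sqrt{V_{j,n}}$. That ratio is an increasing function of the Student statistic by which two forecasters are usually compared \cite{DM95}. Its trivial bound is $\sqrt n$.

Let us review what is known. For losses with a given range, bounds of order $\sqrt{V_{j,n}\Gamma}+E\,\Gamma$, with $\Gamma=\log M+\log\log n$ and $E$ the range, are proved in \cite{GSE14,KE15}. The procedures of \cite{MKE19,OH21} do not need to know the range, but they pay for $E=\max_{i,t}|r_{i,t}|$, a maximum over all the experts. The scale-free version of BOA \cite{W24} has no additive term. There, however, $\sqrt{V_{j,n}}$ is multiplied by a sum over the $M$ experts of logarithms of ratios of excess losses, and these ratios can be arbitrarily large. The closest result is that of Moulin, Esposito and van der Hoeven \cite{MEH25}, who obtain
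\begin{equation}\label{eq:meh}
\Reg_{j,n}\le C\sqrt{(V_{j,n}+\bar V_n)\log(Mn)},\qquad \bar V_n=\sum_{t=1}^n\sum_{i=1}^M\pi_{i,t-1}r_{i,t}^2 .
\end{equation}
The variance $\bar V_n$ can be $M$ times larger than $V_{j,n}$. Drawing an expert from their weights makes $V_{j,n}+\bar V_n$ the compensator of the new second order term, but without a tail assumption a sum of squares can be far below its compensator. Under a moment bound on all the experts, minimax rates for the expected regret are given in \cite{SI26}. None of these works needs independence, and none answers our question when independence is available.

The answer involves the following norm. For $q>0$ and a vector $v$ of any length, let
\begin{equation}\label{eq:norm}
\|v\|_{[q]}=\max\Big\{\sum_tu_tv_t:\ \max_t|u_t|\le1,\ \sum_tu_t^2\le q\Big\}.
\end{equation}
By duality, $\|v\|_{[q]}=\min\{\|y\|_1+\sqrt q\|z\|_2:\ v=y+z\}$. Montgomery-Smith \cite{MS90} showed that, up to constants, this is the level that $\sum_t\pm v_t$ exceeds with probability $e^{-q}$ when the signs are random. By H\"older's inequality,
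\begin{equation}\label{eq:holder}
\|v\|_{[q]}\le q^{1-1/p}\|v\|_p,\qquad 1\le p\le2 .
\end{equation}

Our procedure has an integer parameter $q$. We denote by $\psi_\theta(y)=\max(-\theta,\min(\theta,y))$ the clipping at level $\theta$. Let $a_{j,t}$ be the $(q+1)$-th largest of $|r_{j,1}|,\ldots,|r_{j,t}|$, with $a_{j,t}=0$ for $t\le q$. The penalized regret and the leader at time $t$ are
$$
G_{j,t}=\Reg_{j,t}-\|r_j^t\|_{[q]},\qquad J_t\in\arg\max_jG_{j,t},
$$
with $G_{j,0}=0$ and ties broken by the smallest index. The procedure is described in Figure \ref{fig:bos}.

\begin{figure}[h!]
\fbox{\begin{minipage}{0.96\textwidth}
{\it Parameters:} the horizon $n$ and an integer $q$.\\
{\it Initialization:} $N=\lfloor n/2\rfloor$, $\rho=0$, $\tau=0$ and $w_j=1$ for all $j$.\\[2pt]
{\it First stage.} At each round $1\le t\le N$:
\begin{enumerate}
\item Follow an expert $I_t$ drawn with probabilities proportional to $(w_j)$, and observe $r_{j,t}=L_{I_t,t}-L_{j,t}$ for all $j$.
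\item If $\rho>0$, set $\eta=2q/\rho$ and $z_{j,t}=\psi_{1/2}(\eta r_{j,t})$, and multiply $w_j$ by $\exp(z_{j,t}-z_{j,t}^2)$.
\item If the set $\{j:\ G_{j,t}>\max(2\rho,a_{j,t})\}$ is not empty, {\it restart}: replace $\rho$ with the largest $G_{j,t}$ over this set, set $\tau=t$ and reset all the $w_j$ to $1$.
\end{enumerate}
{\it Second stage.} Follow $J_\tau$ during $\tau$ rounds, then $J_{N-\tau}$ during $N-\tau$ rounds, skipping empty blocks. If $n$ is odd, follow any expert in the last round.
\end{minipage}}
\caption{The BOS procedure}\label{fig:bos}
\end{figure}

\begin{thm}\label{th:up}
Let $x>0$, $\Lambda=1+\log_2n$ and $q=\lceil128(\log(9M^2\Lambda)+x)\rceil$. For every distribution of $L_1$, with probability at least $1-e^{-x}$, the BOS procedure satisfies
$$
\Reg_{j,n}\le C_0\|r_j^n\|_{[q]}\le C_0\sqrt{q\,V_{j,n}}\qquad\mbox{for all }1\le j\le M,
$$
where $C_0=1304$.
\end{thm}

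We have not tried to optimize the constants. Theorem \ref{th:up} gives \eqref{eq:claim} in the iid setting, even without its range term. The next result shows that the norm cannot be improved at any vector, by any procedure, selecting or not.

\begin{thm}\label{th:low}
There are absolute constants $c_0,x_0>0$ such that, for all $n,M\ge2$, every symmetric norm $\mathcal N$ achievable at level $x_0$ satisfies
$$
\mathcal N(v)\ge c_0\|v\|_{[\log M]}\qquad\mbox{for all }v\in\R^n.
$$
\end{thm}

By \eqref{eq:norm}, $\|\cdot\|_{[\kappa q]}\le\sqrt\kappa\,\|\cdot\|_{[q]}$ for $\kappa\ge1$. Hence, for $M\ge\log n$ and at any fixed level $x\ge x_0$, the two theorems identify $\|\cdot\|_{[\log M]}$ as the smallest achievable norm, up to a constant. For smaller $M$, a term $\log\log n$ separates them.

Let us explain the two stages. The first one runs the BOA update on clipped comparisons with the expert that was drawn. These comparisons are antisymmetric, so the total weight is a supermartingale whatever the size of the losses. The learning rate is tuned from the regret itself, through $\rho$. The regret of this stage is about $\rho$ at most, by construction, and the difficulty is to bound $\rho$ by $\|r_j^n\|_{[q]}$ for \emph{every} $j$. The update guarantees that the leader $J_\tau$ can gain $\rho$ on the procedure only if its losses often differ from those of the procedure. No expert can then be close to both. An expert far from the procedure has a large norm in the first stage. An expert far from $J_\tau$ acquires a large norm in the second stage, where $J_\tau$ is followed on fresh data.

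Several ingredients are borrowed. The exponential update is that of \cite{W14}, and it rests on an inequality of \cite{CMS07}. Antisymmetry is used as in the theory of dueling bandits \cite{DHS15}. The choice of the leader is a form of variance penalization \cite{MP09,DN19}, taken relative to a reference as in \cite{A07}. Comparing samples after truncation is standard in robust estimation \cite{C12}, and our truncation level is calibrated as in \cite{WZZZ21}.

Section \ref{sec:prel} collects the preliminaries. Theorem \ref{th:up} is proved in Section \ref{sec:up}. Section \ref{sec:low} contains the proof of Theorem \ref{th:low} and two examples, which explain why BOS does not average the experts and why it uses the horizon.

\section{Preliminaries}\label{sec:prel}

In this section and the next one, $q\ge128$ is an integer and $\|\cdot\|$ stands for $\|\cdot\|_{[q]}$. This norm does not increase when coordinates are deleted, and it is at least the sum of the $q$ largest absolute values of the coordinates. We write $S(v)=\sum_tv_t$.

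\subsection{The clipped second order term}

For $\theta>0$, let
$$
Q_\theta(v)=\sum_t\min(v_t^2/\theta^2,1),
$$
and let $Q_0(v)$ be the number of nonzero coordinates of $v$. This quantity is nonincreasing in $\theta$, and it bounds the number of coordinates with $|v_t|>\theta$.

\begin{lemma}\label{le:norm}
For any $\theta\ge0$ and any vectors $v,v'$ of the same length:
\begin{enumerate}
\item[(i)] $\|v\|\ge\theta\min(Q_\theta(v),q)$;
\item[(ii)] if $Q_\theta(v)\le q$, then $0\le\|v\|-\sum_t|v_t|\1_{|v_t|>\theta}\le q\theta$;
\item[(iii)] $\sqrt{Q_\theta(v-v')}\le\sqrt{Q_\theta(v)}+\sqrt{Q_\theta(v')}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $\theta=0$ is immediate, so let $\theta>0$. For (i) with $v\neq0$, take $u_t=\min(1,q/Q_\theta(v))\,\psi_\theta(v_t)/\theta$ in \eqref{eq:norm} and use $y\psi_\theta(y)\ge\psi_\theta(y)^2$. In (ii), at most $q$ coordinates exceed $\theta$ in absolute value, which gives the lower bound. The other coordinates have Euclidean norm at most $\theta\sqrt q$, and the Cauchy--Schwarz inequality gives the upper bound. Finally, (iii) follows from the subadditivity of $y\mapsto\min(|y|,\theta)$ and Minkowski's inequality.
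\end{proof}

\subsection{Comparing two samples without moments}

Let $Z$ be any real random variable and let $m\in\{1,2,4,\ldots\}$. If $m\P(Z\ne0)\le q/8$, set $\theta=0$. Otherwise choose $\theta>0$ such that
$$
m\,\E[\min(Z^2/\theta^2,1)]=q/8,
$$
which is possible by continuity. A vector $v$ of length $t\in(m/2,m]$ is \emph{typical for $Z$} if
$$
Q_\theta(v)\le \frac q4,\qquad q\theta\le32\|v\|,\qquad\Big|\sum_{s=1}^t\psi_\theta(v_s)-t\,\E[\psi_\theta(Z)]\Big|\le\frac{q\theta}8 .
$$

\begin{lemma}\label{le:typ}
Let $(Z_s)$ be iid copies of $Z$. With probability at least $1-4e^{-q/128}$, the vectors $(Z_1,\ldots,Z_t)$, $m/2<t\le m$, are all typical. Moreover, any two typical vectors $v,v'$ of the same length satisfy
\begin{align}
S(v')&\le S(v)+\|v\|+9\|v'\|,\label{eq:sum}\\
Q_\vartheta(v)&\le q/4\qquad\mbox{for all }\vartheta\ge32\|v'\|/q.\label{eq:scale}
\end{align}
\end{lemma}
\begin{proof}
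The variables $U_s=Q_\theta(Z_s)$ lie in $[0,1]$ and $m\E[U_1]\le q/8$. By Chernoff's bound, $\sum_{s\le m}U_s\le q/4$ except with probability $e^{-q/24}$. This is the first condition, and the other two are trivial if $\theta=0$.

If $\theta>0$, then $m>q/8$, so $m$ is even. The sum $\sum_{s\le m/2}U_s$ has mean $q/16$, and it is at least $q/32$ except with probability $e^{-q/128}$. Lemma \ref{le:norm}(i) then gives the second condition. The centered variables $(\psi_\theta(Z_s)-\E[\psi_\theta(Z)])/\theta$, $s\le m$, are bounded by $2$ and have total variance at most $q/8$. By the maximal Bernstein inequality \cite{F75}, their partial sums stay in $[-q/8,q/8]$ except with probability $2e^{-3q/80}$. This proves the first assertion.

For a typical $v$, Lemma \ref{le:norm}(ii) gives $|S(v)-\sum_s\psi_\theta(v_s)|\le\|v\|$, and likewise for $v'$. The two clipped sums differ by at most $q\theta/4\le8\|v'\|$, whence \eqref{eq:sum}. In \eqref{eq:scale} we have $\vartheta\ge\theta$, so $Q_\vartheta(v)\le Q_\theta(v)$.
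\end{proof}

\subsection{An exponential inequality for unbounded losses}

\begin{lemma}\label{le:anti}
Let $w_1,\ldots,w_M>0$ have sum $W$, and let $\P(I=i)=w_i/W$. For any $\eta>0$ and any fixed $L\in\R^M$, the variables $z_j=\psi_{1/2}(\eta(L_I-L_j))$ satisfy
$$
\E\Big[\sum_{j=1}^Mw_j\exp(z_j-z_j^2)\Big]\le W.
$$
\end{lemma}
\begin{proof}
We have $e^{z-z^2}\le1+z$ for $z\ge-1/2$ \cite[Lemma 1]{CMS07}. The left-hand side is thus at most $W+W^{-1}\sum_{i,j}w_iw_j\psi_{1/2}(\eta(L_i-L_j))$. The double sum vanishes because $\psi_{1/2}$ is odd.
\end{proof}

\section{Second order regret bounds for the BOS procedure}\label{sec:up}

\subsection{The first stage}

Let $K$ be the number of restarts, $\tau_1<\cdots<\tau_K$ their times and $\rho_1<\cdots<\rho_K$ the values that they assign to $\rho$. Set $\tau_0=\rho_0=0$. From now on, $\tau=\tau_K$ and $\rho=\rho_K$ denote the final values. Since $\rho_{e+1}>2\rho_e$, we have $\sum_{e<K}\rho_e\le\rho$. Step 3 also ensures that, if exactly $e$ restarts have occurred by the end of round $t\le N$, then
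\begin{equation}\label{eq:inv}
G_{j,t}\le\max(2\rho_e,a_{j,t})\qquad\mbox{for all }j.
\end{equation}
For $1\le e<K$, the \emph{epoch} $e$ consists of the rounds $\tau_e<t\le\tau_{e+1}$. During this epoch, $z_{j,t}=\psi_{\theta_e}(r_{j,t})/(2\theta_e)$, where $\theta_e=\rho_e/(4q)$.

Although the losses have no a priori scale, there are few restarts. The threshold $a_{j,t}$ in Step 3 serves only this purpose.

\begin{lemma}\label{le:K}
We have $\E[K]\le M^2(q+1)\Lambda^2$.
\end{lemma}
\begin{proof}
As $\|r_j^t\|$ is at least the sum of the $q$ largest $|r_{j,s}|$, we have $G_{j,t}\le Na_{j,t}$. Each $\rho_e$, $e\ge1$, therefore belongs to an interval $(a,Na]$, where $a>0$ is one of the values $a_{j,t}$. Such an interval contains at most $\Lambda$ of the $\rho_e$. It remains to count the pairs $(j,t)$ at which the nondecreasing sequence $(a_{j,t})_t$ increases.

If $a_{j,t}>a_{j,t-1}$, then $|r_{j,t}|>a_{j,t-1}$, so at most $q$ earlier rounds satisfy $|r_{j,s}|\ge|r_{j,t}|$. Fix $i$ and $j$. The index $I_t$ is chosen before $L_t$ is seen. Hence the values $|r_{j,t}|=|L_{i,t}-L_{j,t}|$ at the successive rounds where $I_t=i$ are the first terms of an iid sequence. Among any $k$ numbers, at most $q+1$ are matched or exceeded by at most $q$ of the others. By exchangeability, the $k$-th term has this property among the first $k$ with probability at most $(q+1)/k$. Summing over $k\le N$ and over $(i,j)$, the expected number of increases is at most $M^2(q+1)\Lambda$.
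\end{proof}

Let $\Omega_1$ be the event that, for all $1\le e<K$ and all $j$,
\begin{equation}\label{eq:epoch}
\sum_{\tau_e<t\le\tau_{e+1}}(z_{j,t}-z_{j,t}^2)\le q/4 .
\end{equation}
Apply Lemma \ref{le:anti} conditionally on the past and on $L_t$. After a restart, the total weight, stopped just before the next reset, is a nonnegative supermartingale started at $M$. By Ville's maximal inequality, it exceeds $e^{q/4}$ with conditional probability at most $Me^{-q/4}$. The left-hand side of \eqref{eq:epoch} is the logarithm of one of the weights. Summing over the restarts, we get
\begin{equation}\label{eq:omega1}
\P(\Omega_1^c)\le\sum_{e\ge1}\P(K\ge e)Me^{-q/4}\le M^3(q+1)\Lambda^2e^{-q/4}.
\end{equation}

The next lemma is the key step. An expert whose losses are close to those of the procedure, apart from $q$ rounds of arbitrary size, cannot gain much more than $\rho/2$.

\begin{lemma}\label{le:key}
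Assume that $\Omega_1$ holds and $K\ge1$. For any $j$ and any $\vartheta>0$ such that $Q_\vartheta(r_j^\tau)\le q$,
$$
G_{j,\tau}\le\rho/2+10q\vartheta .
$$
\end{lemma}
\begin{proof}
Call a round $t\le\tau$ large if $|r_{j,t}|>\vartheta$, and small otherwise. There are at most $q$ large rounds, so $a_{j,t}\le\vartheta$ for $t\le\tau$. If $\rho<4q\vartheta$, then \eqref{eq:inv} gives $G_{j,\tau}\le8q\vartheta$ and we are done.

Otherwise, let $d\ge1$ be the first index with $\rho_d\ge4q\vartheta$, and let $s=\tau_d-1$. Exactly $d-1$ restarts have occurred by the end of round $s$, so $G_{j,s}\le8q\vartheta$ by \eqref{eq:inv}. Lemma \ref{le:norm}(ii), applied to $r_j^\tau$ and to $r_j^s$, gives
$$
\|r_j^\tau\|-\|r_j^s\|\ge\sum_{s<t\le\tau,\ t\text{ large}}|r_{j,t}|-q\vartheta .
$$
The penalty thus absorbs the large rounds, and
\begin{equation}\label{eq:small}
G_{j,\tau}\le9q\vartheta+\sum_{s<t\le\tau,\ t\text{ small}}r_{j,t}.
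\end{equation}
The round $\tau_d$ contributes at most $\vartheta$ to this sum. The remaining rounds form the epochs $d\le e<K$, for which $\theta_e\ge\vartheta$. In such an epoch, \eqref{eq:epoch} yields
$$
\sum_{\tau_e<t\le\tau_{e+1}}\psi_{\theta_e}(r_{j,t})\le2\theta_e\Big(\frac q4+\frac{Q_{\theta_e}(r_j^\tau)}4\Big)\le q\theta_e .
$$
The small rounds are not clipped, and each large round contributes at least $-\theta_e$ to the left-hand side. The sum of the $r_{j,t}$ over the small rounds of the epoch is therefore at most $2q\theta_e=\rho_e/2$. We conclude from \eqref{eq:small} and $\sum_{e<K}\rho_e\le\rho$.
\end{proof}

\subsection{The second stage and the proof of Theorem \ref{th:up}}

We first define the good event. Let $\Omega_2$ be the event that $(L_{i,s}-L_{j,s})_{s\le t}$ is typical for $L_{i,1}-L_{j,1}$, for all $i$, $j$ and $1\le t\le N$. At most $\Lambda$ values of $m$ are involved, so $\P(\Omega_2^c)\le4M^2\Lambda e^{-q/128}$ by Lemma \ref{le:typ}.

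Conditionally on the first stage, the two blocks of the second stage and the experts followed there are fixed, and the losses are iid. Let $\Omega_3$ be the event that, for each nonempty block and each $j$, the excess losses against $j$ in this block are typical for $L_{i,1}-L_{j,1}$, where $i$ is the expert followed. Then $\P(\Omega_3^c)\le8Me^{-q/128}$.

Let $\Omega=\Omega_1\cap\Omega_2\cap\Omega_3$. Using \eqref{eq:omega1}, the inequality $(q+1)e^{-q/8}\le1$ and the value of $q$, we obtain
$$
\P(\Omega^c)\le M^3\Lambda^2e^{-q/8}+8M^2\Lambda e^{-q/128}\le\tfrac19e^{-x}+\tfrac89e^{-x}.
$$
We now work on $\Omega$. Fix an expert $j$ and set $\Phi=\|r_j^n\|$.

\emph{Regret of the second stage.} Consider a nonempty block, of length $t\in\{\tau,N-\tau\}$, in which $J=J_t$ is followed. Let $v'$ be the vector of the excess losses against $j$ in this block, so that $\|v'\|\le\Phi$. Let
$$
v=(L_{J,s}-L_{j,s})_{s\le t}=r_j^t-r_J^t .
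$$
The vectors $v$ and $v'$ have the same length and are typical for the same variable. By the triangle inequality and the definition of the leader,
$$
S(v)+\|v\|\le\Reg_{j,t}-\Reg_{J,t}+\|r_j^t\|+\|r_J^t\|=G_{j,t}-G_{J,t}+2\|r_j^t\|\le2\Phi .
$$
Then \eqref{eq:sum} gives
\begin{equation}\label{eq:block}
S(v')\le11\Phi .
\end{equation}

\emph{Regret of the first stage.} We claim that $\rho\le640\Phi$. This is clear if $K=0$. Otherwise, take $J$, $v$ and $v'$ as above for the block of length $\tau$, and let $\vartheta>32\Phi/q$. We have $Q_\vartheta(v)\le q/4$ by \eqref{eq:scale}, and $Q_\vartheta(r_j^\tau)\le q/32$ by Lemma \ref{le:norm}(i). As $r_J^\tau=r_j^\tau-v$, Lemma \ref{le:norm}(iii) gives $Q_\vartheta(r_J^\tau)\le q$. Now $\rho$ is the penalized regret against some expert at time $\tau$, and $J$ is the leader at that time. By Lemma \ref{le:key},
$$
\rho\le G_{J,\tau}\le\rho/2+10q\vartheta .
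$$
The claim follows by letting $\vartheta$ decrease to $32\Phi/q$. Since $a_{j,N}\le\Phi$, we deduce from \eqref{eq:inv} that
$$
\Reg_{j,N}=G_{j,N}+\|r_j^N\|\le1281\Phi .
$$

The two blocks add at most $22\Phi$, and the possible last round adds at most $\Phi$. Hence $\Reg_{j,n}\le1304\Phi$. The second inequality of the theorem is \eqref{eq:holder} with $p=2$.\qed

\medskip
Randomization can be avoided at the cost of a logarithm. Follow any expert in the first round. Then proceed by blocks: when $t$ rounds have elapsed, follow $J_s$ during $s=\min(t,n-t)$ rounds. There are at most $\Lambda$ blocks, and the proof of \eqref{eq:block} applies to each of them. This deterministic procedure thus achieves the norm $(11\Lambda+1)\|\cdot\|_{[q]}$ at level $x$.

\subsection{Consequences under moment conditions}

The term $V_{j,n}$ depends on the procedure, so one should check that the bound is not obtained by making it large. If $\E[|L_{i,1}-L_{j,1}|^p]\le\mu$ for all $i$ and some $1<p\le2$, then $\E[\|r_j^n\|_p^p]\le n\mu$. By \eqref{eq:holder} and Markov's inequality,
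$$
\Reg_{j,n}\le C_0\,q^{1-1/p}(n\mu/\delta)^{1/p}
$$
with probability at least $1-e^{-x}-\delta$. For fixed $x$ and $\delta$, and up to the term $\log\log n$ in $q$, this is the order of the minimax expected regret \cite{SI26}. Fast rates are preserved too. Let $\Delta_i=\E[L_{i,1}-L_{j,1}]$, and let $D_t=\sum_{s\le t}\Delta_{I_s}$ be the excess of the cumulative predictive risk in the sense of \cite{W14}.

\begin{prop}
Assume that $\E[(L_{i,1}-L_{j,1})^2]\le B\Delta_i<\infty$ for all $i$ and some $B>0$. Then the BOS procedure satisfies, for all $y>0$,
$$
\P(D_n\ge y)\le e^{-x}+16B(1+C_0^2q)/y .
$$
\end{prop}
\begin{proof}
The sequence $(D_t)$ is nondecreasing, and $D_t$ is known before $L_t$ is seen. For $b>0$, we thus have $\E[\sum_tr_{j,t}^2\1_{D_t<2b}]\le2Bb$. The martingale $\sum_t(\Delta_{I_t}-r_{j,t})\1_{D_t<2b}$ also has variance at most $2Bb$. On $\Omega\cap\{b\le D_n<2b\}$, either $D_n-\Reg_{j,n}\ge b/2$ or $C_0^2qV_{j,n}\ge b^2/4$. By the inequalities of Chebyshev and Markov, this event has probability at most $8B(1+C_0^2q)/b$. Sum over $b=2^ky$, $k\ge0$.
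\end{proof}

\section{Optimality of the BOS procedure}\label{sec:low}

\subsection{The proof of Theorem \ref{th:low}}

We use the following theorem of \cite{MS90}. There is an absolute constant $\kappa\ge1$ such that, for independent uniform signs $\xi_t$, any vector $v\ne0$ and any $q>0$,
\begin{equation}\label{eq:ms}
\P\Big(\sum_t\xi_tv_t>\kappa^{-1}\|v\|_{[q]}\Big)\ge\kappa^{-1}e^{-\kappa q}.
\end{equation}
In this proof, $\|\cdot\|$ stands for $\|\cdot\|_{[\log M]}$ and $c_1,c_2,c_3$ are positive absolute constants. By symmetry and homogeneity, we may assume $1=v_1\ge\cdots\ge v_n\ge0$. Let the $U_t$ be uniform on $\{1,\ldots,n\}$ and the $\xi_{j,t}$ be uniform signs, all independent. We consider the iid losses
$$
L_{j,t}=A_t\xi_{j,t},\qquad A_t=v_{U_t},
$$
and an arbitrary procedure. Note that $|r_{j,t}|\le2A_t$.

We first compare the vector $A=(A_t)_{t\le n}$ with $v$. Let $H_k=\#\{t:U_t\le k\}$. The sequence $H_k/k$, read from $k=n$ down to $k=1$, is a nonnegative martingale started at $1$. With probability at least $3/4$, it stays below $4$. The $i$-th largest coordinate of $A$ is then at most $v_{\lceil i/4\rceil}$. Splitting these coordinates according to $i$ modulo $4$, we get
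\begin{equation}\label{eq:A1}
\mathcal N(r_j^n)\le2\mathcal N(A)\le8\mathcal N(v)\qquad\mbox{for all }j.
\end{equation}
Next, let $u\ge0$ attain the maximum in \eqref{eq:norm} for $v$. Then $\|A\|$ is at least the sum of the $u_iv_i$ over the indices $i$ that appear among the $U_t$. The missing terms have expected sum at most $\|v\|/e$. By Markov's inequality, with probability at least $1-4/(3e)>1/2$,
\begin{equation}\label{eq:A2}
\|A\|\ge\|v\|/4 .
\end{equation}
Thus, with probability at least $1/4$, the vector $A$ is such that \eqref{eq:A1} and \eqref{eq:A2} both hold.

We now condition on such an $A$ and study $T=\max_j\Reg_{j,n}$. The cumulative losses $S_j=\sum_tA_t\xi_{j,t}$ are iid and symmetric, and the cumulative loss of the procedure is centered. For any $y>0$,
$$
\E[T]=\tfrac12\E\big[\max_jS_j-\min_jS_j\big]\ge\tfrac y2\,\P(S_1\le0)\,\P\big(\max_{j\ge2}S_j>y\big).
$$
Take $y=\kappa^{-3/2}\|A\|$. By \eqref{eq:ms} with $q=\kappa^{-1}\log M$, each $S_j$ exceeds $y$ with probability at least $1/(\kappa M)$. Hence $\E[T]\ge c_1\|A\|$.

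For the second moment, write $A=A'+A''$ with $\|A\|=\|A'\|_1+\sqrt{\log M}\|A''\|_2$. Each regret is the sum of a term bounded by $2\|A'\|_1$ and of a martingale with increments bounded by $2|A''_t|$. The Azuma--Hoeffding inequality and a union bound over $j$ give $\E[T^2]\le c_2\|A\|^2$. By the Cauchy--Schwarz inequality, $\E[T]/2\le\sqrt{\E[T^2]\,\P(T>\E[T]/2)}$. So $T\ge c_1\|A\|/2$ with conditional probability at least $c_3$.

Altogether, with probability at least $c_3/4$, we have \eqref{eq:A1} and $T\ge c_1\|v\|/8$. Choose $x_0$ such that $e^{-x_0}<c_3/4$. For a procedure achieving $\mathcal N$ at level $x_0$, this event meets the event of Definition \ref{def}. Therefore $c_1\|v\|/8\le8\mathcal N(v)$.\qed

\subsection{The failure of the usual weights}\label{sec:weights}

A procedure that spreads its weights takes a small and steady share of losses that are rare for each expert. This is enough to make the trivial bound $\sqrt n$ sharp.

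\begin{prop}\label{pr:sym}
Let $M=n^2$ and $L_{j,t}=\1_{U_t=j}$, where the $U_t$ are iid and uniform on $\{1,\ldots,M\}$. Consider a procedure that, as long as the $U_s$ are distinct, gives a common weight to the experts without any loss and no larger weight to the others. With probability at least $1/2$, some expert $j$ satisfies $1/M\le r_{j,t}\le2/M$ for all $t\le n$. In particular, $\Reg_{j,n}\ge\frac12\sqrt{nV_{j,n}}$.
\end{prop}
\begin{proof}
The $U_t$ are distinct with probability at least $1-n^2/(2M)=1/2$. On this event, the common weight lies between $1/M$ and $1/(M-n)\le2/M$. If $j$ is not among the $U_t$, then $r_{j,t}=\pi_{U_t,t-1}$ is equal to this weight.
\end{proof}

The fully adaptive BOA procedure \cite[Figure 2]{W14} is covered, with uniform initial weights, its parameter $c=\lceil\log_2M\rceil$ and a linear loss. Its weights are proportional to $\eta_{j,t}\exp(-\eta_{j,t}P_{j,t})$, where $P_{j,t}$ is a penalized cumulative excess loss. Suppose that the common weight has been in $[1/M,2/M]$ so far. The experts without any loss have learning rates at most $M/2$, hence $P_{j,t}\le0$. The other experts have no larger learning rates and $P_{j,t}\ge(1-2n/M)/2\ge0$. The hypothesis of Proposition \ref{pr:sym} follows by induction. The regret is then at least $n/M$, whereas Theorem 3.3 of \cite{W14} would give $O(\sqrt{n\log n}/M)$.

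The gap comes from the second inequality in Theorem 1.1 of \cite{W14}. For one centered variable $Z$, it asserts that $\E[\exp((Z-Z^2-Z\1_{Z<-1/2})/2)]\le1$. If $Z=1/2$ with probability $9/10$ and $Z=-9/2$ otherwise, the expectation exceeds $0.9\,e^{1/8}>1$. The first inequality of that theorem, for increments bounded from below, is not affected.

\subsection{The role of the horizon}

The BOS procedure is tuned for one horizon. For selecting procedures, the bound cannot hold at all times simultaneously, even with two experts and a known distribution.

\begin{prop}\label{pr:time}
Let $M=2$ and $n\ge4096$. There is a distribution on $[0,1]^2$ under which every selecting procedure satisfies, with probability at least $3/4$,
$$
\Reg_{j,t}\ge\tfrac15n^{1/4}\sqrt{V_{j,t}}>0\qquad\mbox{for some $j$ and some $t\le n$.}
$$
\end{prop}
\begin{proof}
Let $k=\lfloor\sqrt n/4\rfloor\ge16$. A round is rare with probability $1/(8k)$, and then $L_t=(0,1)$. Otherwise $L_t=(1/n,0)$. With probability at least $7/8$, none of the first $k$ rounds in which the expert $1$ is followed is rare. The expected number of rare rounds is at least $2k$. By Chebyshev's inequality, their number $m$ is at least $k$ with probability at least $7/8$. Assume that both events hold.

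If the expert $1$ is followed $k$ times, then $\Reg_{2,t}=\sqrt{kV_{2,t}}>0$ at the $k$-th such time. Otherwise, the expert $2$ is followed in every rare round. Then $\Reg_{1,n}\ge m-1$ and $V_{1,n}\le m+1$. In both cases the ratio is at least $\sqrt k/2\ge n^{1/4}/5$.
\end{proof}

An environment that observes the past choices can set all the losses to zero once this ratio is reached. So no selecting procedure satisfies Theorem \ref{th:up} in every adaptive environment. We leave open whether a procedure that both selects and averages can satisfy a polylogarithmic bound at all times in the iid setting. We also do not know whether the term $\log\log n$ and the tuning in $x$ are necessary.

\end{document}
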